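# MINIMAX BAYES ESTIMATION IN NONPARAMETRIC REGRESSION WHEN THE DATA ARRIVE IN STAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean vector $\mathbf f$ is measured in $m$ stages, and what is measured at one stage must be estimated before the next begins. The prior is known only to satisfy $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$. We find in closed form the minimax Bayes risk, over all estimators, against the worst adaptively chosen linear measurements with bounded total information and martingale difference errors with bounded covariance. A recursive linear estimator attains it. The case $m=1$ gives the theorem of Heckman and Woodroofe (1991). We then take normal errors, equally spaced points revealed one at a time, $k$th divided differences for $A$, and $\rho$ proportional to the sample size $n$. For every order of arrival, the minimax risk is $(2k+2)^{2k/(2k+1)}$ times the classical asymptotic value, up to $O(\log n)$.

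## 1. Introduction

Consider estimating $\mathbf f=(f(\mathbf t_1),\dots,f(\mathbf t_n))^t$ under the loss $\|\hat{\mathbf f}-\mathbf f\|^2$ from

$$Y_i=f(\mathbf t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors have mean zero and variance $\sigma^2$ and are uncorrelated with each other and with $\mathbf f$. Heckman and Woodroofe (1991) express a belief in smoothness through the class $\Omega$ of priors with finite second moments, $E(A\mathbf f)=\mathbf 0$ and $E\|A\mathbf f\|^2\le\rho$. Let $d_1^2,\dots,d_n^2$ be the eigenvalues of $A^tA$. Their main theorem shows that the best linear estimator has maximum risk

$$\sigma^2\sum_i(1-d_i/\alpha)_+$$

over $\Omega$, with $\alpha$ determined by $\rho$.

That estimator needs all of the data before it returns any fitted value. In monitoring and tracking, the data come in batches, and the fitted values for a batch are due at once. The later batches may be unknown, and may even be chosen in response to the data.

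We solve the minimax Bayes problem in this setting. With $m$ stages, and the least favorable way of dividing the information among them, the minimax risk over all estimators is exactly

$$m\sigma^2\sum_i\bigl\{1-(d_i/\alpha)^{2/(m+1)}\bigr\}_+,$$

where $\alpha$ now depends on $m$ as well. This holds for every $n$, $m$ and $\rho$ and every nonzero $A$.

Section 2 proves this formula. It also treats normal observations that arrive singly, giving an explicit estimator and finite sample bounds for each order of arrival. Section 3 specializes to $k$th divided differences at equally spaced points. There, reporting each fitted value immediately is asymptotically equivalent to dividing the sample size by $2k+2$. For left-to-right arrival we also find the order of the delay needed to remove this loss. Earlier work is discussed in Section 4.

## 2. Sequential minimax estimates for a general class of priors

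Fix $\rho,\sigma>0$ and a matrix $A$ with $n$ columns and rank $n-k$, $0\le k<n$. Write $A^tA=O\operatorname{diag}(d_i^2)O^t$, with $O$ orthogonal and $0=d_1=\dots=d_k<d_{k+1}\le\dots\le d_n$. Let $\Pi_0$ be the projection onto the null space of $A$, and let $F=\{\mathbf f:\|A\mathbf f\|^2\le\rho\}$. Inequalities between symmetric matrices refer to the nonnegative definite order.

At stage $j=1,\dots,m$ one observes a matrix $H_j$ with $n$ columns and the vector

$$\mathbf Y_j=H_j\mathbf f+\boldsymbol\varepsilon_j .$$

Let $\mathcal F_j$ be generated by $\mathbf f$, $H_1,\dots,H_j$ and $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_{j-1}$. A *scheme* is any joint distribution under which, almost surely,

$$\sum_{j=1}^mH_j^tH_j\le I,\qquad E(\boldsymbol\varepsilon_j\mid\mathcal F_j)=\mathbf 0,\qquad E(\boldsymbol\varepsilon_j\boldsymbol\varepsilon_j^t\mid\mathcal F_j)\le\sigma^2I.\tag{2}$$

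Thus $H_j$ may depend on the earlier data and on $\mathbf f$ itself. An estimator is a sequence $\hat{\mathbf f}_1,\dots,\hat{\mathbf f}_m$, where $\hat{\mathbf f}_j$ is any measurable function of the observations from the first $j$ stages. Its loss is

$$\mathcal L=\sum_{j=1}^m\|H_j(\hat{\mathbf f}_j-\mathbf f)\|^2 .$$

If the design points are partitioned into $m$ batches and $H_j$ selects the $j$th batch, then $\mathcal L$ is the usual sum of squared errors of the reported values.

**THEOREM 1.** *Put $g_i=\min(1,d_i/\alpha)$ and, for $i>k$, $s_i=g_i^{-2m/(m+1)}-1$, where $\alpha$ is the unique solution of $\sigma^2\sum_{i>k}d_i^2s_i=\rho$. Then*

$$\min_{\text{estimators}}\ \sup_{\text{schemes with prior in }\Omega}E\mathcal L\;=\;V_m\;\equiv\;m\sigma^2k+m\sigma^2\sum_{i>k}\bigl(1-g_i^{2/(m+1)}\bigr).$$

*The minimum is attained by a recursion*

$$\hat{\mathbf f}_0=\mathbf 0,\qquad\hat{\mathbf f}_j=\hat{\mathbf f}_{j-1}+K_j(\mathbf Y_j-H_j\hat{\mathbf f}_{j-1}),\tag{3}$$

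*in which $K_j$ depends on the observations only through $H_1,\dots,H_j$. Under every scheme this estimator satisfies*

$$E(\mathcal L\mid\mathbf f)\le V_m+(\|A\mathbf f\|^2-\rho)/\alpha^2.\tag{4}$$

*Moreover, $V_m$ is the supremum of the Bayes risks of schemes with nonrandom $H_j$, independent normal errors and a normal prior in $\Omega$. So advance knowledge of the scheme does not reduce the worst risk.*

**PROOF.** The sum defining $\alpha$ is continuous in $\alpha$, vanishes for $\alpha\le d_{k+1}$, and then increases strictly to infinity. So $\alpha$ is well defined.

Let $\phi_0=0$ and $\phi_r(x)=r\{1-(1+x)^{-1/r}\}$ for $r\ge1$. For nonnegative definite $n\times n$ matrices $P,Q,R$, define

$$G_r(P,R)=\operatorname{tr}\phi_r(R^{1/2}PR^{1/2}),\qquad G_r^*(Q,R)=\sup_{P\ge0}\{G_r(P,R)-\operatorname{tr}QP\}.$$

Then $0\le G_r^*\le rn$, and $G^*_r$ is convex in $Q$ and lower semicontinuous in $(Q,R)$.

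Given $r\ge1$, $Q\ge0$ and $H^tH\le R$, call $(K,Q')$ *feasible* for $(r,Q,R,H)$ if $Q'\ge0$ and, with $S=H^tH+Q'$,

$$(I-KH)^tS(I-KH)\le Q,\qquad\operatorname{tr}K^tSK+G^*_{r-1}(Q',R-H^tH)\le G_r^*(Q,R).\tag{5}$$

Lemma 1 below shows that a feasible pair always exists. The conditions define a closed set, so the pair can be chosen as a Borel function of $(Q,R,H)$. [A Borel set with nonempty $\sigma$-compact sections has a Borel selection; see Brown and Purves (1973).]

Start from $Q_0=A^tA/\alpha^2$ and $R_0=I$. At stage $j$, take $(K_j,Q_j)$ feasible for $(m-j+1,Q_{j-1},R_{j-1},H_j)$ and put $R_j=R_{j-1}-H_j^tH_j$. By (2), $R_j\ge0$. The error $\mathbf e_j=\mathbf f-\hat{\mathbf f}_j$ of (3) satisfies

$$\mathbf e_j=(I-K_jH_j)\mathbf e_{j-1}-K_j\boldsymbol\varepsilon_j .$$

Let $Z_j=\mathbf e_j^tQ_j\mathbf e_j+\sigma^2G^*_{m-j}(Q_j,R_j)$, which is nonnegative. Since $\mathbf e_{j-1}$, $H_j$, $K_j$, $Q_j$ and $R_j$ are $\mathcal F_j$-measurable, (2) and (5) give

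$$E(\|H_j\mathbf e_j\|^2+Z_j\mid\mathcal F_j)\le Z_{j-1}.$$

Therefore

$$E(\mathcal L\mid\mathbf f)\le Z_0=\|A\mathbf f\|^2/\alpha^2+\sigma^2G_m^*(Q_0,I).$$

Since $\phi_m$ is concave, $\operatorname{tr}\phi_m(P)\le\sum_i\phi_m((O^tPO)_{ii})$, with equality when $O^tPO$ is diagonal. Hence

$$G_m^*(Q_0,I)=\sum_i\sup_{x\ge0}\{\phi_m(x)-xd_i^2/\alpha^2\}.$$

For $i\le k$ the supremum is $m$. For $i>k$ it is attained at $x=s_i$, because $\phi_m'(x)=(1+x)^{-(m+1)/m}$. Also $\phi_m(s_i)=m(1-g_i^{2/(m+1)})$. Thus $\sigma^2G_m^*(Q_0,I)=V_m-\rho/\alpha^2$. This proves (4), and so $E\mathcal L\le V_m$ for priors in $\Omega$.

For the lower bound, set $s_i=\tau$ for $i\le k$, and let $\mathbf f$ be normal with mean zero and covariance $\sigma^2O\operatorname{diag}(s_i)O^t$. This prior is in $\Omega$. For $0\le j\le m$ let

$$b_{ij}=\{(1+s_i)^{j/m}-1\}/s_i,$$

with $b_{ij}=j/m$ if $s_i=0$, and put

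$$H_j=O\operatorname{diag}\{(b_{ij}-b_{i,j-1})^{1/2}\}O^t.\tag{6}$$

Then $\sum H_j^tH_j=I$. Take independent $N(\mathbf 0,\sigma^2I)$ errors. After stage $j$, the posterior variance of $(O^t\mathbf f)_i$ is $\sigma^2s_i/(1+b_{ij}s_i)$. The Bayes risk is therefore

$$\sigma^2\sum_i\sum_j\frac{(b_{ij}-b_{i,j-1})s_i}{1+b_{ij}s_i}=\sigma^2\sum_i\phi_m(s_i),\tag{7}$$

which tends to $V_m$ as $\tau\to\infty$. □

When $m=1$, (6) gives $H_1=I$, and $K_1=O\operatorname{diag}(1-g_i)O^t$, $Q_1=0$ is feasible. This is the estimator of Heckman and Woodroofe, whose $\alpha$ is $\sigma^2$ times ours. For nonrandom $H_j$ the estimator (3) is linear, so its risk involves only second moments. The bound $V_m$ then holds for errors that are merely uncorrelated, as in (1). Their theorem is thus recovered under its own assumptions.

Even for ordinary batches, no smaller bound can be given in terms of the $d_i$. Let $J$ be the number of $i$ with $0<d_i<\alpha$, and suppose that each batch contains at least $k+J$ points. For $i\le k+J$, choose distinct coordinate vectors $\mathbf u_{ij}$ from batch $j$, and let the $i$th column of $O$ be $\sum_j(b_{ij}-b_{i,j-1})^{1/2}\mathbf u_{ij}$. For a matrix $A$ with these eigenvectors and the given $d_i$, the Bayes risk is again (7).

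**LEMMA 1.** *If $r\ge1$, $Q\ge0$ and $H^tH\le R$, then there is a feasible pair for $(r,Q,R,H)$.*

**PROOF.** Write $\Delta=H^tH$ and $R'=R-\Delta$. For $P\ge0$, put

$$U=I+P^{1/2}\Delta P^{1/2},\qquad T=I+P^{1/2}RP^{1/2},\qquad P'=P^{1/2}U^{-1}P^{1/2}.$$

We begin with the inequality

$$\operatorname{tr}\Delta P'+G_{r-1}(P',R')\le G_r(P,R).\tag{8}$$

Here $\operatorname{tr}\Delta P'=n-\operatorname{tr}U^{-1}$ and $G_r(P,R)=r(n-\operatorname{tr}T^{-1/r})$. For $r=1$, (8) follows from $U\le T$.

Let $r\ge2$. Let $\xi_i$ and $\zeta_i$ be the singular values of $T^{-1/2}U^{1/2}$ and $U^{-1/2}$, in decreasing order. The matrix $R'^{1/2}P'R'^{1/2}$ has the same eigenvalues as $U^{-1/2}TU^{-1/2}-I$. Hence

$$G_{r-1}(P',R')=(r-1)\Bigl(n-\sum\xi_i^{2/(r-1)}\Bigr).$$

Horn's inequality says that ordered singular values satisfy $\sum\operatorname{sv}_i(XZ)^p\le\sum\operatorname{sv}_i(X)^p\operatorname{sv}_i(Z)^p$ for every $p>0$ [Horn and Johnson (1991), Theorem 3.3.14]. Apply it with $p=2/r$ to $T^{-1/2}=(T^{-1/2}U^{1/2})U^{-1/2}$, and then use the arithmetic–geometric mean inequality:

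$$r\operatorname{tr}T^{-1/r}\le r\sum(\xi_i\zeta_i)^{2/r}\le(r-1)\sum\xi_i^{2/(r-1)}+\sum\zeta_i^2 .$$

Since $\sum\zeta_i^2=\operatorname{tr}U^{-1}$, this is (8).

Next let $\mathcal C$ be the set of pairs $(X,x)$, with $X$ symmetric and $x$ real, such that

$$X\ge(I-KH)^tS(I-KH),\qquad x\ge\operatorname{tr}K^tSK+G^*_{r-1}(Q',R')\tag{9}$$

for some $K$ and some $0\le Q'\le R'$, where $S=\Delta+Q'$. It suffices to show that $(Q,G_r^*(Q,R))\in\mathcal C$.

*The set $\mathcal C$ is convex.* Take two pairs $(K_l,S_l)$ and positive weights $\lambda_l$ with sum one. Put $S=\sum\lambda_lS_l$, and choose $K$ with $SK=\sum\lambda_lS_lK_l$. This is possible because the range of $S$ contains that of each $S_l$. The difference

$$\sum_l\lambda_l(\mathbf e-K_l\mathbf y)^tS_l(\mathbf e-K_l\mathbf y)-(\mathbf e-K\mathbf y)^tS(\mathbf e-K\mathbf y)$$

does not depend on $\mathbf e$. It is nonnegative at $\mathbf e=K\mathbf y$, and so it is always nonnegative. Taking $\mathbf y=H\mathbf e$ handles the first inequality in (9). Taking $\mathbf e=\mathbf 0$ and using the convexity of $G^*_{r-1}$ handles the second.

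*The set $\mathcal C$ is closed.* Along a sequence in $\mathcal C$ converging to $(X,x)$, the matrices $Q'$ and $D=S^{1/2}K$ are bounded. Their limits along a subsequence satisfy

$$X\ge(S^{1/2}-DH)^t(S^{1/2}-DH),\qquad x\ge\operatorname{tr}D^tD+G^*_{r-1}(Q',R').$$

Put $K=(S^{1/2})^+D$, where $+$ denotes the Moore–Penrose inverse. Then $S^{1/2}(I-KH)$ and $S^{1/2}K$ are the projections of $S^{1/2}-DH$ and $D$ onto the range of $S$. So (9) holds.

Suppose now that $(Q,G_r^*(Q,R))\notin\mathcal C$. Strict separation gives a symmetric $P$ and a real $t$ with

$$\operatorname{tr}PQ+tG_r^*(Q,R)<\inf_{\mathcal C}(\operatorname{tr}PX+tx).\tag{10}$$

Increasing $X$ or $x$ preserves membership of $\mathcal C$, so $P\ge0$ and $t\ge0$. Since $x\ge0$ on $\mathcal C$, (10) persists when $t$ is increased slightly. After rescaling we may therefore take $t=1$.

For this $P$, choose

$$K=PH^t(I+HPH^t)^{-1},\qquad Q'=R'^{1/2}\phi_{r-1}'(R'^{1/2}P'R'^{1/2})R'^{1/2}.$$

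Then $(I-KH)P(I-KH)^t+KK^t=P'$. Also $0\le Q'\le R'$, because $0\le\phi'_{r-1}\le1$. The matrix $Q'$ is the gradient at $P'$ of the concave function $G_{r-1}(\cdot,R')$, so

$$G^*_{r-1}(Q',R')=G_{r-1}(P',R')-\operatorname{tr}Q'P'.$$

Define $(X,x)\in\mathcal C$ by equality in (9). By (8),

$$\operatorname{tr}PX+x=\operatorname{tr}\Delta P'+G_{r-1}(P',R')\le G_r(P,R)\le\operatorname{tr}PQ+G_r^*(Q,R).$$

This contradicts (10). □

Theorem 1 concerns the worst division of the data. When the observations arrive singly, more can be said about each particular order, and the estimator can be written down.

Assume (1), with independent $N(0,\sigma^2)$ errors that are independent of $\mathbf f$. A *visiting rule* reveals the responses in an order $i_1,\dots,i_n$. The index $i_j$ may depend on the earlier responses and on independent randomization. The estimate of $f(\mathbf t_{i_j})$ is due as soon as $Y_{i_j}$ is seen. For a given rule, let $B$ be the minimax Bayes risk over $\Omega$ and let $N$ be the frequentist minimax risk over $F$. In both, all estimators that meet these deadlines are allowed.

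For this problem, choose $\alpha$ by the limiting form of the equation in Theorem 1:

$$g_i=\min(1,d_i/\alpha),\qquad\sigma^2\alpha^2\sum_{i>k}(1-g_i^2)=\rho.\tag{11}$$

Put $s_i=g_i^{-2}-1$ for $i>k$ and $s_i=0$ for $i\le k$. Let $J$ be the number of positive $s_i$, and define

$$V_*=\sigma^2\sum_i\log(1+s_i),\qquad\Sigma=O\operatorname{diag}(s_i)O^t,\qquad\gamma=\max_i\Sigma_{ii},\qquad M=O\operatorname{diag}(g_i^2)O^t.$$

Let $\psi_j(y_1,\dots,y_j)$ be the minimum of $\mathbf x^tM\mathbf x$ subject to $x_{i_l}=y_l$ for $l\le j$, and let $\psi_0=0$. Since $\psi_{j-1}=\min_{y_j}\psi_j$, we can write

$$\psi_j-\psi_{j-1}=a_j^2(y_j-p_j)^2,$$

with $a_j\ge0$ and $p_j$ linear in $y_1,\dots,y_{j-1}$. With $y_l=Y_{i_l}$, the proposed estimate is

$$\hat f(\mathbf t_{i_j})=Y_{i_j}-a_j(Y_{i_j}-p_j).\tag{12}$$

It requires no knowledge of $i_{j+1},\dots,i_n$. The one-stage estimator forms its residuals with the symmetric square root of a matrix of the form $M$, whereas (12) uses a triangular square root.

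Finally, let $h_j$ be the leverage of the $j$th point visited, in the least squares fit of the null space of $A$ to the first $j$ points visited.

**THEOREM 2.** *There is an absolute constant $C_0$ such that, for normal errors and every visiting rule, both $B$ and $N$ lie between*

$$(1-2\gamma)V_*-\sigma^2\{2\log(1+J)+C_0\}\qquad\text{and}\qquad V_*+\sigma^2\Bigl\{E^*\sum_j(h_j+h_j^2)-k\Bigr\}.$$

*Here $E^*$ denotes the supremum over $\mathbf f$ of the conditional expectation given $\mathbf f$. The estimator (12) satisfies the upper bound.*

**PROOF.** The residual sum of squares of (12) telescopes to $\mathbf Y^tM\mathbf Y$. Given $\mathbf f$, $i_j$ and the past, $\varepsilon_{i_j}$ has mean zero and variance $\sigma^2$, while $a_j$ and $p_j$ are fixed. So

$$E(\|\hat{\mathbf f}-\mathbf f\|^2\mid\mathbf f)=n\sigma^2-2\sigma^2E\Bigl(\sum a_j\Bigm|\mathbf f\Bigr)+\mathbf f^tM\mathbf f+\sigma^2\operatorname{tr}M.$$

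Now $M\le A^tA/\alpha^2$, and $\operatorname{tr}M=n-k-\rho/(\sigma\alpha)^2$ by (11). The conditional risk is therefore at most

$$(\|A\mathbf f\|^2-\rho)/\alpha^2+\sigma^2E\Bigl\{2\sum(1-a_j)-k\Bigm|\mathbf f\Bigr\}.\tag{13}$$

Fix a realized order, and number the coordinates accordingly. Then $a_j^2=\psi_j(0,\dots,0,1)$. If $M$ is replaced by $I-\Pi_0$, then $\psi_j$ becomes the least squares residual sum of squares, and $a_j^2$ becomes $1-h_j$. We have $M\le I-\Pi_0$, and the two matrices have the same null space. Thus $a_j^2\le1-h_j$, and both sides are positive on the same set $\mathcal T$ of indices. Write

$$a_j^2=(1-h_j)e^{-\delta_j},$$

with $\delta_j\ge0$, and with $\delta_j=0$ off $\mathcal T$.

By construction $M=L^tL$, where $L$ is lower triangular, has diagonal $(a_j)$, and has zero rows off $\mathcal T$. Hence $\mathcal T$ has $n-k$ elements, and $\prod_{\mathcal T}a_j^2$ is the principal minor of $M$ on $\mathcal T$. This minor equals $(\det O_{\mathcal T})^2\prod_{i>k}g_i^2$, where $O_{\mathcal T}$ is formed from the rows in $\mathcal T$ and the last $n-k$ columns of $O$. In the same way, $\prod_{\mathcal T}(1-h_j)=(\det O_{\mathcal T})^2$. So, for every order,

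$$\sum_j\delta_j=V_*/\sigma^2.\tag{14}$$

Since $2(1-a_j)\le2(1-\sqrt{1-h_j})+\delta_j\le h_j+h_j^2+\delta_j$, the upper bound follows from (13) and (14).

For the lower bound, rescale so that $\sigma=1$. We may assume $\gamma\le1/2$, since otherwise the bound is negative. Let

$$\pi_0=N(\mathbf 0,\Sigma),\qquad q=\|A\mathbf f\|^2/\alpha^2,\qquad q_0=\rho/\alpha^2\le J,$$

and define a prior $\pi$ by

$$d\pi/d\pi_0=Z^{-1}e^{(q-q_0)/4}\,1\{q\le q_0\}.$$

It is symmetric and has compact support in $F$. Its Bayes risk is thus a lower bound for both $B$ and $N$.

We first bound the normalizing constant $Z$. Under $\pi_0$, $q=\sum_{i>k}(1-g_i^2)z_i^2$ with independent standard normal $z_i$. So $q-q_0$ has mean zero and kurtosis at most 15. By Hölder's inequality, $E|q-q_0|\ge(\operatorname{var}q/15)^{1/2}$. By the Cauchy–Schwarz inequality, $q-q_0$ then takes each sign with probability at least $1/60$.

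Put $p=\pi_0(q\le q_0)$ and $t=(1+q_0)^{-1/2}$. The Gaussian isoperimetric inequality says that the $t$-neighborhood of a set of standard normal measure $\Phi(x)$ has measure at least $\Phi(x+t)$ [Borell (1975)]. Since $\sqrt q$ is a 1-Lipschitz function of the $z_i$,

$$\pi_0(\sqrt{q_0}-t<\sqrt q\le\sqrt{q_0})\ge p-\Phi(\Phi^{-1}(p)-t)\ge ct$$

for an absolute constant $c>0$. On this event $q\ge q_0-2$. Hence

$$Z\ge ce^{-1/2}(1+J)^{-1/2}.\tag{15}$$

Let $\mathcal I$ be the mutual information between $\mathbf f$ and $\mathbf Y$ under $\pi$, and let $u=E_\pi(q_0-q)$. On the support of $\pi_0$,

$$2\operatorname{KL}\{N(\mathbf f,I)\,\|\,N(\mathbf 0,I+\Sigma)\}=V_*+q-q_0.$$

The information $\mathcal I$ is the $\pi$-average of this divergence, less the divergence of the marginal law of $\mathbf Y$ from $N(\mathbf 0,I+\Sigma)$. By data processing, the latter is at most $\operatorname{KL}(\pi\|\pi_0)=-u/4-\log Z$. This quantity is nonnegative, so $u\le-4\log Z$. Therefore

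$$2\mathcal I\ge V_*-u/2+2\log Z\ge V_*+4\log Z.\tag{16}$$

It remains to compare $\mathcal I$ with the Bayes risk. Since $g_i^2s_i\le1$, the prior $\pi$ is the restriction to a convex set of a normal law with covariance at most $2\Sigma$. Multiplying a normal density by a log-concave function and renormalizing does not increase its covariance [Brascamp and Lieb (1976)]. Thus every posterior variance of every coordinate of $\mathbf f$ is at most $2\gamma$.

Condition on the randomization and on the responses before stage $j$. Put $\theta=f(\mathbf t_{i_j})$ and $\mu(y)=E(\theta\mid Y_{i_j}=y)$. Then $\mu'(y)=\operatorname{var}(\theta\mid Y_{i_j}=y)\in[0,2\gamma]$. Consequently

$$\operatorname{var}\mu(Y_{i_j})=\operatorname{cov}\{\theta,\mu(\theta+\varepsilon_{i_j})\}\le2\gamma\operatorname{var}\theta .$$

The conditional Bayes risk at stage $j$ is therefore at least $(1-2\gamma)\operatorname{var}\theta$. The conditional information in $Y_{i_j}$ about $\mathbf f$ is at most $\frac12\log(1+\operatorname{var}\theta)\le\frac12\operatorname{var}\theta$. By the chain rule, the total Bayes risk is at least $(1-2\gamma)2\mathcal I$. Now use (15) and (16). □

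## 3. Sequential minimax estimates when $f$ is smooth

From now on, $t_i=i/n$ and $k\ge1$ is fixed. We take $A\mathbf f=(n^k/k!)\nabla^k\mathbf f$, the vector of $k$th divided differences, where $\nabla$ is the forward difference. The null space then consists of the polynomials of degree less than $k$. Let $\sigma$ be fixed, and let $\rho=\rho_n$ satisfy $\rho_n/n\to\rho^*\in(0,\infty)$. Put

$$\beta_n=\frac{\rho_n(k+1)!(k-1)!(2k+1)}{\pi^{2k}\sigma^2},\qquad\Lambda_n=\frac{k}{k+1}\,\sigma^2\beta_n^{1/(2k+1)}.$$

The quantity $\Lambda_n$ is the asymptotic one-stage risk found by Heckman and Woodroofe.

**THEOREM 3.** *Under these assumptions, the following hold as $n\to\infty$.*

(a) *For fixed $m$,*

$$V_m\sim c_m^{2k/(2k+1)}\Lambda_n,\qquad c_m=\frac{2m(k+1)}{2k+m+1}.$$

*The same is true of the minimax risk over schemes in which $\mathbf f$ is a fixed point of $F$.*

(b) *For normal errors, uniformly over visiting rules, both $B$ and $N$ equal*

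$$(2k+2)^{2k/(2k+1)}\Lambda_n+O(\log n),$$

*and the estimator (12) attains this value.*

(c) *For normal errors and the order $i_j=j$,*

$$B=V_*+k^2\sigma^2\log n+O(1).$$

**PROOF.** Below, $C$ denotes constants that do not depend on $n$. Consider a block of $b\ge k$ consecutive points, and let $\Pi$ be the least squares projection onto polynomials of degree less than $k$ on the block. On that block,

$$\max|\Pi\mathbf f|\le Cb^{-1/2}\|\mathbf f\|,\qquad\max|\mathbf f-\Pi\mathbf f|\le Cb^{k-1/2}n^{-k}\|A\mathbf f\|.\tag{17}$$

The first bound holds because the normalized Gram matrices of $1,x,\dots,x^{k-1}$ at the points $l/b$ are nonsingular and have a nonsingular limit. For the second, subtract a polynomial from $\mathbf f$ to get a vector $\mathbf u$ that vanishes at the first $k$ points. Summing $k$ times gives $\max|\mathbf u|\le b^{k-1/2}\|\nabla^k\mathbf f\|$. Then use $\mathbf f-\Pi\mathbf f=\mathbf u-\Pi\mathbf u$ and the first bound.

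With $b=n$, (17) shows that

$$d_{k+1}\ge1/C,\qquad\max_i[(A^tA)^+]_{ii}\le C/n.\tag{18}$$

Adding $k$ rows to $A$ gives the matrix of cyclic differences. Its ordered singular values are $(n^k/k!)\{2\sin(\pi\lfloor i/2\rfloor/n)\}^k$. By interlacing,

$$x_i\equiv(k!\,d_i)^{1/k}/\pi=i+O(1),\qquad i\le n^{2/3}.\tag{19}$$

Define $W$ by $k!\,\alpha=(\pi W)^k$, so that $g_i=\min\{1,(x_i/W)^k\}$. Suppose that $W$ is of order $n^{1/(2k+1)}$. Then (19) gives

$$\sum_iv(x_i/W)=W\int_0^1v(x)\,dx+O(1)\tag{20}$$

for any fixed $v$ of bounded variation that vanishes on $[1,\infty)$. The equations for $\alpha$ are monotone, so the evaluations below also show that their solutions have $W$ of this order.

(a) By (20), the equation in Theorem 1 reads

$$\rho=\sigma^2\alpha^2\sum_i\bigl(g_i^{2/(m+1)}-g_i^2\bigr)\sim\sigma^2\alpha^2W\frac{2km}{(2k+1)(2k+m+1)}.$$

So $W^{2k+1}\sim\beta_n/c_m$. Also

$$V_m\sim\sigma^2W\frac{2km}{2k+m+1}=c_m\frac{k}{k+1}\sigma^2W.$$

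This gives the formula for $V_m$. By (4), the minimax risk over $F$ is at most $V_m$.

For the reverse inequality, fix $\eta\in(0,1)$. In the normal prior and the design (6), replace $s_i$ by $(1-\eta)s_i$ for $i>k$ and by zero for $i\le k$. By (7) and concavity, the Bayes risk is at least $(1-\eta)(V_m-mk\sigma^2)$.

Under this prior, $\|A\mathbf f\|/(\sigma\alpha)$ is a 1-Lipschitz function of standard normal variables. Its mean square is $(1-\eta)\rho/(\sigma\alpha)^2$, which is of order $W$. Gaussian concentration gives $P(\mathbf f\notin F)\le e^{-cW}$, with $c>0$ depending on $\eta$.

Let $F_0$ be the intersection of $F$ with the row space of $A$. Projecting $H_j\hat{\mathbf f}_j$ onto the compact convex set $H_jF_0$ does not increase the loss on $F_0$. After this projection, by (18), the second moment of the loss grows at most polynomially in $n$. So the event $\mathbf f\notin F$ contributes $o(1)$ to the Bayes risk. Letting $n\to\infty$ and then $\eta\to0$ proves (a).

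(b) By (20), equation (11) reads $\rho=\sigma^2\alpha^2\{2kW/(2k+1)+O(1)\}$. Thus

$$W=\{\beta_n/(2k+2)\}^{1/(2k+1)}+O(1).$$

By (18) and (19), $|\log(x_i/i)|\le C/i$ for $k<i\le n^{2/3}$. Stirling's formula now gives

$$V_*=2k\sigma^2\sum_{i>k}\{\log(W/x_i)\}_+=2k\sigma^2W+O(\log n)=(2k+2)^{2k/(2k+1)}\Lambda_n+O(\log n).$$

Since $\Sigma\le\alpha^2(A^tA)^+$, (18) gives $\gamma\le C\alpha^2/n=O(1/W)$. Hence $\gamma V_*=O(1)$.

Let $X_j$ have rows $(1,t,\dots,t^{k-1})$ at the first $j$ points visited. For $j>k$ we have $1-h_j=\det X_{j-1}^tX_{j-1}/\det X_j^tX_j$. Hadamard's inequality and Vandermonde's formula then give

$$\sum_{j>k}h_j\le-\sum_{j>k}\log(1-h_j)=\log\frac{\det X_n^tX_n}{\det X_k^tX_k}\le\log\frac{n^k}{n^{-k(k-1)}}=k^2\log n.\tag{21}$$

Part (b) now follows from Theorem 2.

(c) For this order the $h_j$ do not depend on $n$. They satisfy $h_j<1$ for $j>k$, and $h_j\le C/j$ by (17). The two determinants in (21) have exact orders $n^k$ and $n^{-k(k-1)}$. Hence

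$$\sum h_j=k^2\log n+O(1),\qquad\sum h_j^2=O(1),$$

and Theorem 2 gives the upper bound.

For the lower bound, use the prior $N(\mathbf 0,\sigma^2(\Sigma+\tau\Pi_0))$, which is in $\Omega$. Let $\sigma^2v_j$ be the variance of $Y_j$ given its predecessors. The Bayes risk is $\sigma^2\sum(1-1/v_j)$. The precision matrix of $\mathbf Y/\sigma$ is $M+\Pi_0/(1+\tau)$, so $1/v_j$ decreases to $a_j^2$ as $\tau\to\infty$. Therefore

$$B/\sigma^2\ge\sum(1-a_j^2)\ge\sum\{h_j+\delta_j-\delta_j(h_j+\delta_j/2)\}.\tag{22}$$

For $j>k$, let $\mathbf w^t\mathbf Y$ be the error in predicting $Y_j$ from the least squares polynomial fitted to its predecessors. Then $\Pi_0\mathbf w=\mathbf 0$, $w_j=1$ and $\|\mathbf w\|^2=1/(1-h_j)$. Consequently

$$v_j\le\|\mathbf w\|^2+\gamma\Bigl(\sum_l|w_l|\Bigr)^2\le\frac{1+2\gamma(1+jh_j)}{1-h_j}.$$

It follows that $\delta_j\le2\gamma(1+jh_j)=O(1/W)$. By (14), the subtracted terms in (22) have sum $O(1)$, and (c) follows. □

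**COMMENTS.** For fixed $\rho^*$, the risk per point $\Lambda_n/n$ is asymptotically proportional to $(\sigma^2/n)^{2k/(2k+1)}$. So $c_m$ is the factor by which the sample size must grow to make up for the worst $m$-stage scheme. It increases from $c_1=1$ to the limit $2k+2$. By (b), the limiting factor applies to single arrivals even if the statistician chooses the order adaptively. It is 4 for first differences and 6 for second differences.

For $k=1$ one has $d_{i+1}=2n\sin(i\pi/2n)$, and Stirling's formula gives $V_*=\sigma^2(2W-\log W)+O(1)$. Part (c) then becomes

$$B=4^{2/3}\Lambda_n+\tfrac23\sigma^2\log n+O(1).$$

The last result concerns the value of waiting. For a nonrandom order and normal errors, let $B(\ell)$ be the minimax Bayes risk over $\Omega$ when the estimate of $f(t_{i_j})$ may use the first $\min(n,j+\ell)$ responses.

**THEOREM 4.** *Let $\ell=\ell_n\le n$. If $\ell/n^{2k/(2k+1)}\to0$, then*

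$$B(\ell)\sim(2k+2)^{2k/(2k+1)}\Lambda_n,$$

*uniformly over nonrandom orders. If $\ell/n^{2k/(2k+1)}\to\infty$ and $i_j=j$, then $B(\ell)\sim\Lambda_n$.*

**PROOF.** In the first case, Theorem 3(b) gives the upper bound. For the lower bound, take $\alpha$ from (11) and fix $\kappa>0$. Let $\Sigma_\kappa$ be $\Sigma$ with each $s_i$ replaced by $\min(s_i,\kappa)$, and use the prior $N(\mathbf 0,\sigma^2\Sigma_\kappa)$, which is in $\Omega$.

By (17) with $b=\lceil n/W\rceil$, every vector $\mathbf f$ satisfies

$$f(t_i)^2\le C(W/n)(\|\mathbf f\|^2+\|A\mathbf f\|^2/\alpha^2).$$

Since $\Sigma_\kappa\le2\kappa(I+A^tA/\alpha^2)^{-1}$, the diagonal entries of $\Sigma_\kappa$ are at most $C\kappa W/n$.

Let $\sigma^2P$ be the covariance of the values of $f$ at stages $j,\dots,\min(n,j+\ell)$, given the first $j-1$ responses. Then $\operatorname{tr}P\le\eta_n\equiv C\kappa(\ell+1)W/n$, and $\eta_n\to0$. Once the responses at these stages are seen, the covariance becomes

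$$\sigma^2P(I+P)^{-1}\ge\sigma^2P/(1+\eta_n).$$

The Bayes risk for the $j$th point is therefore at least $\sigma^2\log(1+P_{11})/(1+\eta_n)$. The numbers $1+P_{11}$ are the successive innovation variances of $\mathbf Y/\sigma$, so their product is $\det(I+\Sigma_\kappa)$. By (20),

$$B(\ell)\ge\{1+o(1)\}\sigma^2W\int_0^1\min\{2k\log(1/x),\log(1+\kappa)\}\,dx.$$

The integral tends to $2k$ as $\kappa\to\infty$, which proves the first claim.

In the second case, $B(\ell)\ge V_1\sim\Lambda_n$ by Theorems 1 and 3. Take $\alpha$ and $W$ as for $m=1$, so that

$$V_1=\rho/\alpha^2+\sigma^2\sum(1-g_i)^2.$$

Cut the design into consecutive blocks with lengths between $\ell/3$ and $\ell$. On each block, use the one-stage smoother built from this $\alpha$ and from the rows of $A$ supported in the block. This meets the deadlines, and the total squared bias is at most $\|A\mathbf f\|^2/\alpha^2$.

For a block of length $b$, (19) and (20) apply with $n$ and $W$ replaced by $b$ and $bW/n$. Indeed, $bW/n$ tends to infinity and is $O(b^{1/3})$. The variance on the block is thus

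$$\{1+o(1)\}\sigma^2(bW/n)\int_0^1(1-x^k)^2dx,$$

uniformly over blocks. These variances add to $\{1+o(1)\}\sigma^2\sum(1-g_i)^2$. Hence $B(\ell)\le\{1+o(1)\}V_1$. □

## 4. Comments

The one-stage formula goes back to Pinsker (1980), and in regression to Speckman (1985) and Nussbaum (1985). Its minimax Bayes form is due to Heckman and Woodroofe (1991). Juditsky and Nemirovski (2018) allow indirect observations and more general constraint sets. Pathak, Wainwright and Xiao (2024) allow random measurement operators, and Allard (2025) refines the asymptotic expansion. In all of these papers a single estimate is made from the complete data. The passage from $\Omega$ to $F$ in Theorem 3(a) is Pinsker's argument.

The logarithmic form of $V_*$ has precedents, since $V_*/(2\sigma^2)$ is the water-filling capacity of a Gaussian channel. For stationary signals, least favorable spectra for causal filtering and prediction are studied by Poor (1980), Vastola and Poor (1984) and Franke (1985). In continuous time, Duncan (1970) identifies filtering error with mutual information, and No and Weissman (2014) use this identity to relate minimax filtering to capacity. Xu and Liang (2010) obtain a Pinsker-type theorem for Kullback–Leibler predictive risk. Theorem 2 uses the same link with information. What it adds are finite sample bounds for discrete observations in an adaptive order, with an unrestricted null space, for both $\Omega$ and $F$. Rates of convergence for on-line estimation and forecasting of smooth functions are given by Khasminskii and Liptser (2002) and Baby and Wang (2019). Theorem 3 gives the constant for the classes considered here.

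In on-line learning, Vovk (2001) and Azoury and Warmuth (2001) bound the regret of ridge-type forecasters by log determinants. Exact minimax strategies for regret against constrained adversarial responses are found by Bartlett et al. (2015), by Koolen et al. (2015) and, under a budget on the covariates, by Malek and Bartlett (2018). Their criterion differs from the estimation risk used here. Building a strategy from a one-step inequality by duality follows the general plan of Rakhlin, Shamir and Sridharan (2012). Hamidi and Bayati (2023) use the concavity of a log determinant to control posterior covariances under nonnormal priors. The function $G_r$ replaces the log determinant by a quantity that is exact for $r$ stages. To our knowledge, the resulting value $V_m$ is new for every $m\ge2$.

Some limitations should be noted. For a particular $A$ and a particular division into batches, $V_m$ is only an upper bound. For $m\ge2$, the gains in (3) are obtained from the feasibility problem (5), and we have no closed form for them. The estimators require $\rho/\sigma^2$ to be known. Finally, Theorem 4 does not give the constant when the delay is of exact order $n^{2k/(2k+1)}$.
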